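# A sharp threshold for ramification in branched transport and urban planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized urban planning problem, commuters may use a street network of optimized shape and quality, or travel off-road. We show that a single exponent decides the character of the optimal networks in $\mathbb R^n$. Suppose that the maintenance cost of a street vanishes more slowly than $(a-b)^{(n+1)/2}$ as its friction $b$ approaches the off-road friction $a$. Then for bounded densities every optimal network lies in a finite forest of curves of finite total curvature. If the cost vanishes faster, then no mass travels off-road, whatever the source and sink. All minimizers of the equivalent branched transport problem are then rectifiable, although fluxes of finite cost need not be. We give necessary and sufficient conditions for both phenomena. For classical urban planning we obtain the finite forest for arbitrary measures and in every dimension.

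## 1 Introduction

Branched transport and urban planning are two variational descriptions of transportation networks, treated in the monographs [BCM] and [BPSS]. Extending [BW16], Lohmann, Schmitzer and Wirth [LSW] showed that they form one family of models: each concave cost $\tau$ for moving mass corresponds to a maintenance cost for streets of variable quality. We ask what the optimal networks look like across this family.

At one end lies *branched transport* with $\tau(m)=m^\alpha$. Off-road travel is infinitely expensive, so the network has to reach almost every commuter. More generally, by White's theorem [Wh], all fluxes of finite cost are rectifiable precisely when $\tau'(0)=\infty$.

At the other end lies classical *urban planning* [BB], where streets have a fixed price per length and the network therefore has finite length. In the plane and under additional hypotheses, optimal networks can be covered by finitely many Lipschitz curves [BPSS, Ch. 6]. (That work also allows nonlinear fares, which we do not consider.) A finite tree structure is known for the related average distance problem [BS, OKK, OB], in which connectedness and a length bound are imposed.

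In between lie costs such as $\tau(m)=\log(1+m)$, for which off-road travel is affordable and very poor streets are almost free. Here finiteness of the cost neither excludes off-road traffic nor bounds the length of the network. The closest result known to us is a planar example by Dirks and Wirth [DW, Ex. 3], in which a purely diffuse flux is optimal for a strictly concave cost. We determine exactly when off-road traffic occurs and exactly when bounded densities always produce finite networks.

The rest of the introduction fixes the two models and states the results. Section 2 shows that, for arbitrary data, the heavily used part of an optimal network lies in a finite forest. Section 3 decides what happens outside this forest.

### 1.1 Generalized branched transport

Let $n\ge2$. The source $\mu_+$ and the sink $\mu_-$ are mutually singular nonnegative measures of equal mass $M\in(0,\infty)$, supported in a closed cube $\mathcal C\subset\mathbb R^n$ of diameter $D$. The transportation cost $\tau:[0,\infty)\to[0,\infty)$ is concave and non-decreasing with $\tau(0)=0$. We write $\tau'$ for its right derivative and always assume
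$$a=\tau'(0)\in(0,\infty).$$

A *mass flux* is a compactly supported $\mathbb R^n$-valued measure $\mathcal F$ with $\operatorname{div}\mathcal F=\mu_+-\mu_-$. It decomposes as $\mathcal F=\xi\mathcal H^1+\mathcal F^\perp$. Here $S_{\mathcal F}=\{\xi\ne0\}$ is countably $1$-rectifiable, and $\mathcal F^\perp$ is *diffuse*, that is, it vanishes on sets of finite $\mathcal H^1$-measure [LSW, §3.1].

**Definition 1.1.1 (Branched transport cost).** The cost of a mass flux is
$$\mathcal J^\tau[\mathcal F]=\int\tau(|\xi|)\,d\mathcal H^1+a|\mathcal F^\perp|(\mathbb R^n).$$
A mass flux on $\mathcal C$ of least cost is called **optimal**.

By [BW18, Prop. 2.32], this is the weak-$*$ lower semi-continuous relaxation of the usual cost of weighted graphs. Optimal fluxes exist, and they remain optimal among fluxes that leave $\mathcal C$ [BW18, Thm. 2.10, Lem. 2.4].

### 1.2 Generalized urban planning problem

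A *street network* is a countably $1$-rectifiable Borel set $S\subset\mathcal C$ with a lower semi-continuous friction coefficient $b:S\to[0,a]$. We extend $b$ by $a$ outside $S$. The urban metric $d_{S,a,b}(x,y)$ is the infimum of $\int_\gamma b\,d\mathcal H^1$ over Lipschitz paths from $x$ to $y$, and $W_{d_{S,a,b}}$ is the associated Wasserstein-$1$-distance.

**Definition 1.2.1 (Urban planning cost).** With the maintenance cost $\varepsilon(b)=\sup_{m\ge0}(\tau(m)-bm)$ we set
$$\mathcal U[S,b]=W_{d_{S,a,b}}(\mu_+,\mu_-)+\int_S\varepsilon(b)\,d\mathcal H^1 .$$
If $(S^*,b^*)$ minimizes $\mathcal U$, we call $\{b^*<a\}$ an **optimal network**.

By [LSW, Thm. 1.3.4] we have $\min\mathcal U=\min\mathcal J^\tau$. By [LSW, Cor. 2.4.5], the Wasserstein term of a minimizer equals $\int b^*\,d|\mathcal F|$ for some mass flux $\mathcal F$. The Fenchel–Young inequality then shows that $\mathcal F$ is optimal and that
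$$b^*|\xi|+\varepsilon(b^*)=\tau(|\xi|),\quad\text{in particular}\quad b^*\ge\tau'(|\xi|),\qquad\mathcal H^1\text{-a.e.}\tag{1}$$

### 1.3 Summary of results

We prove

- a characterization of the costs for which optimal fluxes are rectifiable (Theorem 1.3.2), and
- a characterization of the costs for which bounded densities have finite optimal networks (Theorems 1.3.3 and 1.3.4).

Both are expressed through one number. Let $g(m)=am-\tau(m)$ be the gain from transport in bulk, and let $m_0=\sup\{m\,|\,g(m)=0\}$.

**Definition 1.3.1 (Ramification index).** We set
$$p=\frac{n+1}{n-1},\qquad\Lambda=\limsup_{m\searrow0}\frac{g(m)}{m^p}\in[0,\infty].$$

The exponent conjugate to $p$ is $q=(n+1)/2$. Since $s\mapsto\varepsilon(a-s)$ is the convex conjugate of $g$ and $g'(0)=0$, comparison with multiples of $m^p$ near zero gives
$$\liminf_{b\nearrow a}\frac{\varepsilon(b)}{(a-b)^{(n+1)/2}}=\frac1q(p\Lambda)^{1-q}.$$

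If $m_0=0$, then (1) shows that every optimal network equals $S_{\mathcal F}$ for some optimal $\mathcal F$. Here and in the theorems, networks are understood up to $\mathcal H^1$-null sets. The *paths* of $\mathcal F$ are those of its Smirnov decomposition (Lemma 2.1.1).

**Theorem 1.3.2 (Threshold for rectifiability).** *Let $\mu_\pm$ be arbitrary and let $\mathcal F$ be optimal.*

1. *If $\Lambda=\infty$, then $\mathcal F^\perp=0$. Moreover, $\mathcal H^1(S_{\mathcal F}\cap U)=\infty$ for every open set $U$ charged by the absolutely continuous part of $\mu_++\mu_-$.*
2. *If $\Lambda>0$, then $\mathcal F^\perp$ is absolutely continuous with respect to $\mathcal L^n$.*
3. *If $\Lambda<\infty$, then almost every path issuing from the absolutely continuous part of $\mu_+$ begins with a nondegenerate straight segment that meets $S_{\mathcal F}$ in a null set. The analogous statement holds for $\mu_-$.*

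*In particular, whenever $\mu_++\mu_-$ is not Lebesgue singular, $\mathcal F$ is rectifiable if and only if $\Lambda=\infty$.*

A *finite forest* is a finite graph without cycles, embedded in $\mathbb R^n$ with rectifiable edges. Its *endpoints* are the vertices of degree at most one. An edge has *finite total curvature* if its unit tangent has bounded variation.

**Theorem 1.3.3 (Threshold for finiteness).** *Let $m_0=0$. There is $c_n>0$, depending only on $n$, such that the following holds.*

1. *Let each of $\mu_\pm$ be the sum of a measure $\le\rho\mathcal L^n$ and of finitely many Dirac masses of weight at least $m_*>0$. Suppose that*
$$g(m)\le c_n\,a\,(\rho D^n)^{1-p}\,m^p\qquad\text{for all }m\le m_*.\tag{2}$$
*Then for every optimal $\mathcal F$ the set $S_{\mathcal F}$ is a finite forest with at most $2M/m_*$ endpoints. Its edges have finite total curvature, and $|\xi|$ is bounded away from zero on it. Almost every path consists of a straight segment, an arc in the forest and another straight segment, each possibly trivial. If $\Lambda=0$, then (2) holds for every $\rho$ once $m_*$ is small enough.*
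2. *If $\Lambda>0$, there are bounded densities $\mu_\pm$ such that $\mathcal H^1(S_{\mathcal F})=\infty$ for every optimal $\mathcal F$.*

The remaining costs have $m_0>0$ and hence $\Lambda=0$. They include classical urban planning, $\tau(m)=\min(am,\bar bm+\bar c)$, where $m_0=\bar c/(a-\bar b)$. For them no assumption on the data is needed.

**Theorem 1.3.4 (Costs that are linear near zero).** *Let $m_0>0$ and let $\mu_\pm$ be arbitrary. Then every optimal network is contained in a finite forest with at most $2M/m_0$ endpoints whose edges have finite total curvature.*

For bounded densities this gives the following picture.

| | $\Lambda=0$ | $0<\Lambda<\infty$ | $\Lambda=\infty$ |
|---|---|---|---|
| off-road flux | present | present, absolutely continuous | absent |
| optimal network | in a finite forest | empty for some data, infinitely long for others | infinitely long |

The empty network arises from Theorem 1.3.3 when $\rho$ is so small that (2) holds for all $m$. The three columns correspond to $\varepsilon(b)=(a-b)^r$ with $1\le r<q$, $r=q$ and $r>q$. For a fixed smooth cost with $\tau''(0)<0$, such as $\log(1+m)$, they correspond to the dimensions $n\ge4$, $n=3$ and $n=2$.

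The exponent comes from a simple balance. Gathering mass $m$ from a bounded density requires deflections by angles of order $m^{1/(n-1)}$. The resulting detours cost about $m\cdot m^{2/(n-1)}=m^p$, and the gain is $g(m)$. Balances of this type also underlie the scaling laws in [BW15].

### 1.4 General notation and definitions

From now on we divide $\tau$ by $a$, so that $a=1$.

- An *arc* $\gamma$ is an injective path parameterized by arc length on $[0,\operatorname{len}(\gamma)]$. Single points are allowed. We identify $\gamma$ with its image and write $x_\gamma,y_\gamma$ for its initial and final point. The measure $\mathcal F_\gamma=\gamma_\#(\dot\gamma\mathcal L^1)$ has divergence $\delta_{x_\gamma}-\delta_{y_\gamma}$.

- A *mass flux measure* is a finite measure $\nu$ on the arcs in a bounded set with $\int\operatorname{len}\,d\nu<\infty$. We put
$$\mathcal F_\nu=\int\mathcal F_\gamma\,d\nu,\quad\lambda_\nu=\int\mathcal H^1\llcorner\gamma\,d\nu,\quad A_z=\{\gamma\,|\,z\in\gamma\},\quad\theta_\nu(z)=\nu(A_z).$$
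All sets of arcs below are built from analytic sets by countable operations and complements, so they are measurable.

- A finite measure $\lambda'\ge0$ that vanishes on $\mathcal H^1$-null sets splits uniquely as $\lambda'=\theta'\mathcal H^1+\lambda'^\perp$ with $\lambda'^\perp$ diffuse. We call $\theta'$ its *density* and set
$$E(\lambda')=\int\tau(\theta')\,d\mathcal H^1+\lambda'^\perp(\mathbb R^n)=\lambda'(\mathbb R^n)-\int g(\theta')\,d\mathcal H^1.$$
The functional $E$ is monotone and subadditive, it is additive on mutually singular measures, and $\mathcal J^\tau[\mathcal F]=E(|\mathcal F|)$. We call $\lambda'$ *feasible* if $\lambda'\ge|\mathcal F'|$ for some mass flux $\mathcal F'$.

- The function $\theta_\nu$ is upper semi-continuous by Fatou's lemma, and it is the density of $\lambda_\nu$. Indeed, Fubini's theorem gives $\lambda_\nu(B)=\int_B\theta_\nu\,d\mathcal H^1$ whenever $\mathcal H^1(B)<\infty$. A compact set of infinite length has subsets of any finite length [Fal, Thm. 5.4], so $\mathcal H^1(\{\theta_\nu\ge m\})<\infty$ for every $m>0$.

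## 2 Forest structure of optimal mass fluxes

Throughout this section $\mu_\pm$ are arbitrary and $\mathcal F$ is optimal. In Section 2.1 we express optimality through the friction coefficient introduced in [LSW]. In Section 2.2 we use it to construct the forests.

### 2.1 Optimality in terms of the friction coefficient

**Lemma 2.1.1 (Path decomposition).** *There is a mass flux measure $\eta$ whose initial and final points have distributions $\mu_+$ and $\mu_-$ and which satisfies $|\mathcal F_\eta|=\lambda_\eta\le|\mathcal F|$. The flux $\mathcal F_\eta$ is optimal and has diffuse part $\mathcal F^\perp$. At $\mathcal H^1$-almost every point, either $\theta_\eta=|\xi|$, or $0<\theta_\eta<|\xi|$ and $\tau$ is constant on $[\theta_\eta,\infty)$.*

*Proof.* By [Smi, Thm. C], any mass flux can be written as $\mathcal F_\eta+\mathcal G$ with $\operatorname{div}\mathcal G=0$, with $|\mathcal F|=\lambda_\eta+|\mathcal G|$, and with $\eta$ as in the first sentence. Optimality gives
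$$0\ge\mathcal J^\tau[\mathcal F]-\mathcal J^\tau[\mathcal F_\eta]=\int\big(\tau(|\xi|)-\tau(\theta_\eta)\big)\,d\mathcal H^1+|\mathcal G^\perp|(\mathbb R^n).$$
Both terms are nonnegative, so both vanish. The claims follow from the concavity of $\tau$. ∎

Passing to $\mathcal F_\eta$ changes neither $S_{\mathcal F}$, nor $\mathcal F^\perp$, nor $\tau'(|\xi|)$. We therefore assume $\mathcal F=\mathcal F_\eta$ and abbreviate
$$\lambda=\lambda_\eta,\qquad\theta=\theta_\eta,\qquad K_m=\{\theta\ge m\},\qquad b=\tau'(\theta).$$
The sets $K_m$, $m>0$, are compact. The function $b\le1$ is lower semi-continuous and equals $1$ on $\{\theta=0\}$.

Write $\mathcal F=e\lambda$ with a Borel unit vector field $e$. Since $|\mathcal F_\eta|=\lambda_\eta$, almost every path satisfies $\dot\gamma=e(\gamma)$ almost everywhere. Two arcs have the same tangent line almost everywhere on their intersection. Hence $e$ is tangent to any given arc at $\lambda$-almost all of its points.

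**Lemma 2.1.2 (Comparison with feasible measures).**

1. *Every feasible $\lambda'$ satisfies $\int b\,d\lambda'\ge\int b\,d\lambda$. If equality holds, then $E(\lambda')=E(\lambda)$, and the density of $\lambda'$ satisfies $\tau(\theta')=\tau(\theta)+b(\theta'-\theta)$ $\mathcal H^1$-almost everywhere.*
2. *Let $\lambda$ be the mean of a family $(\lambda_\sigma)$ of feasible measures on $\mathcal C$, indexed by a probability space. Then for almost every $\sigma$, at $\mathcal H^1$-almost every point, $\tau$ is affine between $\theta$ and the density of $\lambda_\sigma$.*

*Proof.* Since $b=1$ outside a set of $\sigma$-finite length,
$$0\le E(\lambda')-E(\lambda)=\int b\,d(\lambda'-\lambda)-\int\big[\tau(\theta)+b(\theta'-\theta)-\tau(\theta')\big]\,d\mathcal H^1 .$$
The bracket is nonnegative by concavity, which proves the first statement. In the second, the nonnegative numbers $\int b\,d(\lambda_\sigma-\lambda)$ have mean zero, so almost all of them vanish. ∎

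A *part* of $\eta$ is a mass flux measure $\nu$ obtained from a measure $\le\eta$ by replacing each arc with a measurably chosen subarc. It satisfies $\lambda_\nu\le\lambda$ and $\mathcal F_\nu=e\lambda_\nu$.

**Corollary 2.1.3 (Rerouting).** *Let $\nu$ be a part of $\eta$, and let $\nu'$ be a mass flux measure with $\operatorname{div}\mathcal F_{\nu'}=\operatorname{div}\mathcal F_\nu$. Then $\lambda-\lambda_\nu+\lambda_{\nu'}$ is feasible and*
$$\int b\,d\lambda_\nu\le\int\operatorname{len}\,d\nu'.\tag{3}$$
*Moreover, $\eta$-almost every $\gamma$ satisfies*
$$\int_s^tb(\gamma)\,d\mathcal L^1\le|\gamma(t)-\gamma(s)|\qquad\text{for all }0\le s\le t\le\operatorname{len}(\gamma).\tag{4}$$

*Proof.* The measure in question dominates $|\mathcal F-\mathcal F_\nu+\mathcal F_{\nu'}|$. Thus (3) follows from Lemma 2.1.2 and $b\le1$. For rational $s<t$, apply (3) to the subarcs $\gamma|_{[s,t]}$ that violate (4) and to their chords. This shows that the corresponding paths form a null set. The general case follows by continuity. ∎

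### 2.2 Construction of the forests

In this subsection we assume $m_0=0$. An arc is called *solid* if $\theta$ has a positive lower bound on it. Our aim is the following statement.

**Proposition 2.2.1 (Finite forests of heavy traffic).** *For every $m>0$ there is a finite forest $H\supset K_m$, composed of solid arcs, such that $\eta$-almost every path meets $H$ in a subarc or not at all. All endpoints of $H$ lie in $K_m$, and there are at most $2M/m$ of them.*

Its proof will use optimality only through Lemma 2.1.2(2). We start with the familiar perturbation along a loop, cf. [BCM, Ch. 7] and [BW18, Lem. 2.6].

**Lemma 2.2.2 (No solid loops).** *Two points are joined by at most one solid arc. Every finite union of solid arcs is a finite forest.*

*Proof.* Suppose that there is a rectifiable Jordan curve $J$ with $\delta=\operatorname{ess\,inf}_J\theta>0$, and let $v$ be its unit tangent. The measures $\lambda_\pm=\lambda\pm\delta(e\cdot v)\mathcal H^1\llcorner J$ are nonnegative and have mean $\lambda$. They are feasible because $e\lambda_\pm=\mathcal F\pm\delta v\mathcal H^1\llcorner J$.

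By Lemma 2.1.2(2), $\tau$ is affine on $[\theta(z)-\delta,\theta(z)]$ for almost every $z\in J$. Letting $\theta(z)\to\delta$, we find that $\tau$ is linear on $[0,\delta]$, contrary to $m_0=0$.

So no such $J$ exists, which gives the first claim. In particular, two solid arcs intersect in a subarc or not at all. A finite union of them is therefore a finite graph, and it has no cycle. ∎

Since off-road travel has finite cost, two streets might still be linked by a diffuse family of paths. The next lemma rules this out.

**Lemma 2.2.3 (Connections between solid arcs).** *Let $\alpha,\alpha'$ be solid arcs, possibly equal or single points. Let $\nu$ be a part of $\eta$ whose arcs start on $\alpha$ and end on $\alpha'$. Then $\nu$-almost every arc is solid.*

*Proof.* Let $w>0$ be the mass of $\nu$, and let $\theta\ge\delta>0$ on $\alpha\cup\alpha'$. For an arc $\sigma$ of $\nu$, let $\alpha_\sigma\subset\alpha$ run from $x_\alpha$ to $x_\sigma$, and let $\alpha'_\sigma\subset\alpha'$ run from $x_{\alpha'}$ to $y_\sigma$. The measure
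$$P_\sigma=\mathcal F_{\alpha_\sigma}+\mathcal F_\sigma-\mathcal F_{\alpha'_\sigma}$$
has divergence $\delta_{x_\alpha}-\delta_{x_{\alpha'}}$, which does not depend on $\sigma$.

As $e$ is tangent to $\alpha$ and $\alpha'$, for $\nu$-almost every $\sigma$ we can write
$$P_\sigma=e\pi_\sigma,\qquad\pi_\sigma=(1_\sigma+h_\sigma)\mathcal H^1,\qquad|h_\sigma|\le2\cdot1_{\alpha\cup\alpha'}.$$
Set $\bar\pi=\frac1w\int\pi_\sigma\,d\nu$ and $t=\min(w/2,\delta/8)$. Then
$$\lambda_\sigma:=\lambda+t(\pi_\sigma-\bar\pi)\ \ge\ \lambda-\tfrac tw\lambda_\nu-4t\,\mathcal H^1\llcorner(\alpha\cup\alpha')+t\,\mathcal H^1\llcorner\sigma\ \ge\ t\,\mathcal H^1\llcorner\sigma .$$
Since $\operatorname{div}(e\lambda_\sigma)=\operatorname{div}\mathcal F$, the $\lambda_\sigma$ are feasible. Their mean with respect to $\nu/w$ is $\lambda$.

Let $t'\in[0,t]$ be minimal such that $\tau$ is affine on $[t',t]$. Then $t'>0$ because $m_0=0$. By Lemma 2.1.2(2), for almost every $\sigma$ we have $\theta\ge t'$ almost everywhere on $\sigma$. Upper semi-continuity extends this to all of $\sigma$, unless $\sigma$ is a single point of $\alpha$. In both cases $\sigma$ is solid. ∎

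*Proof of Proposition 2.2.1.* If $K_m$ is empty, take $H=\emptyset$. Otherwise we first cover $K_m$ by finitely many solid arcs.

Fix an integer $N\ge2M/m$ and put $\delta=M/N^2\le m$. Among any $N$ points of $K_m$ there are two with $\eta(A_z\cap A_{z'})\ge\delta$. If there were not, the union of the sets $A_z$ would have measure at least $Nm-\binom N2\delta>M$. Take a maximal family $z_1,\dots,z_k\in K_m$ without such a pair. Then $K_m$ is the union of the sets
$$Z_i=\{z\in K_m\,|\,\eta(A_z\cap A_{z_i})\ge\delta\}.$$

For $z\in Z_i$, the two lemmas give a unique solid arc $\alpha_z$ from $z_i$ to $z$, and almost every path in $A_z\cap A_{z_i}$ contains it. Order these arcs by inclusion. A path through $z_i$ contains at most two members of an antichain, so antichains have at most $2M/\delta$ members. By Dilworth's theorem [Dil], which partitions any partially ordered set of finite width into finitely many chains, the $\alpha_z$ form finitely many chains.

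In each chain choose a cofinal increasing sequence. The sets of paths containing its members decrease and have measure at least $\delta$. So paths of total mass at least $\delta$ contain the closure of the union of the chain, and this closure is a solid arc. This gives the desired cover.

Among all finite unions of solid arcs that contain $K_m$, choose one with the fewest connected components. It is a finite forest by Lemma 2.2.2. Replace each component by the smallest subtree containing its points of $K_m$, and call the result $H$. The number of components is still minimal, and all endpoints lie in $K_m$.

For a path that meets $H$, let $\sigma$ be its subarc between the first and the last point in $H$. Applying Lemma 2.2.3 to the finitely many pairs of arcs composing $H$, we see that $\sigma$ is solid for almost every path. By minimality, its two ends lie in the same component of $H$. Hence $\sigma\subset H$ by Lemma 2.2.2.

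Finally, an arc in $H$ contains at most two endpoints of $H$. The sum of $\theta$ over all endpoints is thus at most $2M$, while each term is at least $m$. ∎

Let $H_j$ be the forest for $m=1/j$, $j\in\mathbb N$. After discarding a null set of paths we may assume that every path satisfies (4) and meets every $H_j$ in a subarc or not at all.

**Corollary 2.2.4 (Shape of the paths).** *For every path, $\{t\,|\,\theta(\gamma(t))>0\}$ is an interval, possibly empty. On each of the at most two complementary intervals, $\gamma$ is a straight segment.*

*Proof.* Any two points with $\theta>0$ lie in a common $H_j$. On the complementary intervals we have $b=1$, and (4) applies. ∎

The next lemma needs only the optimality of $\mathcal F$ and the conclusion of Proposition 2.2.1.

**Lemma 2.2.5 (Curvature of the edges).** *Every edge of a forest $H$ as in Proposition 2.2.1 has finite total curvature.*

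*Proof.* Let $\sigma:[0,\ell]\to H$ parameterize an edge by arc length. Almost every path meets it in a subarc or not at all. Hence $\mathcal F\llcorner\sigma=\sigma_\#(\vartheta\dot\sigma\mathcal L^1)$, where $\vartheta$ is an $\eta$-integral of signed characteristic functions of intervals. Its distributional derivative $\vartheta'$ is a measure of total variation at most $2M$, and $|\vartheta|=\theta\circ\sigma$ almost everywhere.

For $\varphi\in C^1_c((0,\ell);\mathbb R^n)$ put $\sigma_t=\sigma+t\varphi$. The measure
$$\mathcal F_t=\mathcal F-\mathcal F\llcorner\sigma+(\sigma_t)_\#(\vartheta\dot\sigma_t\mathcal L^1)+\int\mathcal F_{[\sigma(s),\sigma_t(s)]}\,d\vartheta'(s)$$
has the same divergence as $\mathcal F$. The area formula and subadditivity give
$$0\le\mathcal J^\tau[\mathcal F_t]-\mathcal J^\tau[\mathcal F]\le\int_0^\ell\tau(|\vartheta|)(|\dot\sigma_t|-1)\,ds+2M|t|\,\|\varphi\|_\infty .$$
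Letting $t\to0$ from both sides yields $\big|\int\tau(|\vartheta|)\dot\sigma\cdot\dot\varphi\,ds\big|\le2M\|\varphi\|_\infty$. Thus $\tau(|\vartheta|)\dot\sigma$ has bounded variation. Its modulus is bounded away from zero, so its direction $\dot\sigma$ has bounded variation as well. ∎

## 3 The threshold for ramification

We now compare the gain $g$ with the cost of detours. Section 3.1 bounds this cost from below and deduces finiteness. Section 3.2 bounds it from above and deduces rectifiability. Section 3.3 proves the converse for rectifiability, and Section 3.4 treats the case $m_0>0$. We close with the example for Theorem 1.3.3(2).

### 3.1 Length excess and finiteness of the network

For $x\neq z$ define
$$\psi(x,z)=1-e(z)\cdot\frac{z-x}{|z-x|}=\frac12\left|e(z)-\frac{z-x}{|z-x|}\right|^2 .$$
Differentiating $|\gamma(t)-x_\gamma|$ along an arc with $\dot\gamma=e(\gamma)$ gives
$$\int_0^t\psi(x_\gamma,\gamma(s))\,ds=t-|\gamma(t)-x_\gamma|.\tag{5}$$
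The sublevel sets of $\psi(\cdot,z)$ are cones over spherical caps. Since $(n-1)/2=1/(p-1)$, there is a constant $C_n$ with
$$\mathcal L^n(\{x\,|\,0<|x-z|\le R,\ \psi(x,z)\le s\})\le C_nR^ns^{1/(p-1)}\qquad\text{for all }R,s>0.\tag{6}$$

**Proposition 3.1.1 (Length excess controls the multiplicity).** *Let $\nu$ be a part of $\eta$ whose initial points, or whose final points, have distribution at most $\rho\mathcal L^n$. Then*
$$\int\big(\operatorname{len}(\gamma)-|y_\gamma-x_\gamma|\big)\,d\nu\ \ge\ \kappa\int\theta_\nu^p\,d\mathcal H^1,\qquad\kappa=\tfrac12(2C_n\rho D^n)^{1-p}.$$

*Proof.* By symmetry we consider initial points. Fix $z$ with $\theta_\nu(z)>0$ and set $s=(\theta_\nu(z)/(2C_n\rho D^n))^{p-1}$. By (6), the arcs with $\psi(x_\gamma,z)\le s$ have mass at most $\theta_\nu(z)/2$. Hence
$$\int_{A_z}\psi(x_\gamma,z)\,d\nu\ge\tfrac12\theta_\nu(z)\,s=\kappa\,\theta_\nu(z)^p .$$
Now integrate with respect to $\mathcal H^1$ over the $\sigma$-finite set $\{\theta_\nu>0\}$, and use Fubini's theorem, $\psi\ge0$ and (5). ∎

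*Proof of Theorem 1.3.3(1).* Choose $c_n$ so that (2) reads $g(m)\le2^{-p}\kappa m^p$. Let $H$ be the forest from Proposition 2.2.1 for $m=m_*$. It contains all atoms of $\mu_\pm$.

Let $\nu_+$ consist of the paths that start outside $H$, each stopped at its first point in $H$ if there is one. Let $\nu_-$ consist of the paths that meet $H$ and end outside $H$, each taken from its last point in $H$. Proposition 3.1.1 applies to both parts. Furthermore,
$$\lambda=\lambda\llcorner H+\lambda_{\nu_+}+\lambda_{\nu_-},\qquad\theta=\theta_{\nu_+}+\theta_{\nu_-}<m_*\quad\text{outside }H.$$

Put $\nu=\nu_++\nu_-$, and let $\nu'$ arise from $\nu$ by replacing every arc with its chord. Then $\lambda\llcorner H+\lambda_{\nu'}$ is feasible, so that
$$E(\lambda\llcorner H)+\int\operatorname{len}\,d\nu-\int_{\mathcal C\setminus H}g(\theta)\,d\mathcal H^1=E(\lambda)\le E(\lambda\llcorner H)+\int|y_\gamma-x_\gamma|\,d\nu .$$
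The number $X=\int_{\mathcal C\setminus H}\theta^p\,d\mathcal H^1$ is finite because $\theta$ is bounded and integrable. Using Proposition 3.1.1, the convexity of $m^p$ and (2), we obtain
$$2^{1-p}\kappa X\le\int\big(\operatorname{len}(\gamma)-|y_\gamma-x_\gamma|\big)\,d\nu\le\int_{\mathcal C\setminus H}g(\theta)\,d\mathcal H^1\le2^{-p}\kappa X .$$
Hence $X=0$, and almost all arcs of $\nu$ are straight. So $S_{\mathcal F}=H$ up to a null set. The other claims follow from Proposition 2.2.1 and Lemma 2.2.5. ∎

### 3.2 Instability of off-road transport

We show that a thin bundle of off-road segments cannot carry much mass, because merging it would pay off. The first step is the Lipschitz dependence of the direction of transport rays, known from Monge's problem [CFM]. The second resembles the replacement of diffuse strain by small cracks in cohesive fracture [DG].

*Proof of Theorem 1.3.2(1) and (2).* Since $\Lambda>0$, we have $m_0=0$. By Corollary 2.2.4, $|\mathcal F^\perp|=\lambda\llcorner\{\theta=0\}$ is the superposition of the initial and final off-road segments of the paths.

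The problem is invariant under similarities of $\mathbb R^n$. Fix a countable dense set of them, viewed as coordinate systems. Every interior point of an off-road segment has, in one of these systems, the form $(u+sw,s)$ with $|s|<\frac12$, where $u,w\in\mathbb R^{n-1}$, $|w|\le1$, and
$$\sigma_{u,w}=\{(u+sw,s)\,|\,-2\le s\le2\}$$
lies in the interior of the segment and is traversed upwards.

Fix one coordinate system, and fix whether initial or final segments are considered. Let $\nu$ be the part formed by all such $\sigma_{u,w}$. We view $\nu$ as a measure on the pairs $(u,w)$ and denote its first marginal by $\beta$. It suffices to show that $\lambda_\nu\llcorner\{|s|<\frac12\}$ is absolutely continuous, and that it vanishes if $\Lambda=\infty$.

The length of $\sigma_{u,w}$ is $4f(w)$, where $f(w)=\sqrt{1+|w|^2}$. The eigenvalues of the Hessian of $f$ are at most $1$ everywhere and at least $\frac13$ on the closed unit ball.

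*Step 1: $w$ is a $1$-Lipschitz function of $u$ on the support of $\nu$.* Let $(u,w)$ and $(u',w')$ lie in the support. Exchanging the final points of the two segments cannot decrease their total length. Otherwise the same would hold for nearby pairs, and exchanging equal small masses would contradict (3), as $b=1$ on these segments. With $\bar w=(w+w')/2$ and $d=(u'-u)/4$ this means
$$\tfrac1{12}|w-w'|^2\le f(w)+f(w')-2f(\bar w)\le f(\bar w+d)+f(\bar w-d)-2f(\bar w)\le\tfrac1{16}|u-u'|^2 .$$

*Step 2: if $\operatorname{diam}Q\le r$ and $\beta(Q)\ge m>0$, then $2g(m)\le9mr^2$.* Choose $\tilde\nu\le\nu\llcorner\{u\in Q\}$ of mass $m$, and now let $(\bar u,\bar w)$ denote its barycentre. By Step 1, $|u-\bar u|\le r$ and $|w-\bar w|\le r$ hold $\tilde\nu$-almost everywhere. Define $\nu'$ by replacing $\sigma_{u,w}$ with the polygon through
$$(u-2w,-2),\quad(\bar u-\bar w,-1),\quad(\bar u+\bar w,1),\quad(u+2w,2).$$
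Its outer legs have lengths $f(\bar w+k_\mp)$, where $k_\pm=2(w-\bar w)\pm(u-\bar u)$ has mean zero and modulus at most $3r$.

By Taylor's formula, the mean length of the polygons is at most $4f(\bar w)+9r^2$. By Jensen's inequality, the mean length of the original segments is at least $4f(\bar w)$. The common middle leg has length at least $2$ and carries mass $m$. Since $\lambda_{\tilde\nu}$ is diffuse,
$$E(\lambda)\le E(\lambda-\lambda_{\tilde\nu})+E(\lambda_{\nu'})\le E(\lambda)+9mr^2-2g(m).$$

*Step 3: conclusion.* Let $0<L<\Lambda$. Choose $m_k\to0$ with $g(m_k)>Lm_k^p$, and set $r_k^2=\frac29Lm_k^{p-1}$. By Step 2, every cube $Q$ of diameter $r_k$ satisfies
$$\beta(Q)<m_k=\big(\tfrac9{2L}\big)^{(n-1)/2}r_k^{n-1}.$$
As $r_k\to0$, it follows that $\beta\le C(n)L^{-(n-1)/2}\mathcal L^{n-1}$.

For $|s|<\frac12$ the map $u\mapsto u+sw(u)$ has a Lipschitz inverse, so it sends $\beta$ to an absolutely continuous measure. Fubini's theorem now proves statement (2). If $\Lambda=\infty$, letting $L\to\infty$ gives $\beta=0$ and hence $\mathcal F^\perp=0$.

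In that case almost every path lies in $S_{\mathcal F}$ up to a null set. It has positive length because $\mu_+\perp\mu_-$. So for $\mu_\pm$-almost every $x\in U$ we have $\mathcal H^1(S_{\mathcal F}\cap U\cap B_r(x))\ge r$ for all small $r$. If $\mathcal H^1(S_{\mathcal F}\cap U)$ were finite, the left-hand side would be $O(r^n)$ at $\mathcal L^n$-almost every $x$. Then $\mu_\pm\llcorner U$ would be singular. ∎

### 3.3 Persistence of off-road transport

For $\Lambda<\infty$ and general data we cannot argue as in Section 3.1, because a commuter may profit from streets built for other traffic. A maximal inequality on the forests shows that this effect is bounded.

**Lemma 3.3.1 (Almost monotone multiplicity).** *Let $m_0=0$. For $\eta$-almost every $\gamma$ with $\theta(\gamma(t))>0$ for all small $t>0$ there are $k,r_0>0$ such that*
$$0<\theta(\gamma(s))\le k\,\theta(\gamma(t))\qquad\text{for }0<s\le t\le r_0.\tag{7}$$

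*Proof.* Fix a countable set that is dense in every edge of every $H_j$. Each path in question contains a nondegenerate subarc of some $H_j$, so it visits this set at a positive time. It therefore suffices to treat the paths that pass through a fixed point $z_0$ with $\theta(z_0)>0$ at some time $r_0>0$. Put $A'_z=A_z\cap A_{z_0}$.

For $j\ge1/\theta(z_0)$ let $T$ be the component of $H_j$ that contains $z_0$, ordered as a tree with root $z_0$. If $z'$ lies between $z_0$ and $z$ in $T$, then $A'_z\subset A'_{z'}$. Define
$$Z=\{z\in T\cap K_{1/j}\,|\,\theta(z)>k\,\eta(A'_z)\},\qquad N_{j,k}=\bigcup_{z\in Z}A'_z .$$
The tree $T$ is a finite union of arcs issuing from $z_0$. Hence $N_{j,k}$ is a countable increasing union of sets $\bigcup_{z\in Z'}A'_z$ with finite antichains $Z'\subset Z$.

A path meets $T$ in an arc or not at all, so it contains at most two points of an antichain. Thus
$$\sum_{z\in Z'}\eta(A'_z)\le\frac1k\sum_{z\in Z'}\theta(z)\le\frac{2M}k,$$
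and $\eta(N_{j,k})\le2M/k$.

The set $N_{j,k}$ consists of all paths through $z_0$ that contain a point $z\in K_{1/j}$ with $\theta(z)>k\eta(A'_z)$. In particular it increases with $j$, so $\eta(\bigcup_jN_{j,k})\le2M/k$. Consequently almost every path avoids $\bigcup_jN_{j,k}$ for some $k$.

For such a path let $0<s\le t\le r_0$. Corollary 2.2.4 gives $\theta(\gamma(s))>0$, and therefore
$$\theta(\gamma(s))\le k\,\eta(A'_{\gamma(s)})\le k\,\eta(A'_{\gamma(t)})\le k\,\theta(\gamma(t)).\qquad∎$$

*Proof of Theorem 1.3.2(3).* By symmetry and exhaustion it suffices to consider the paths that start in a Borel set $B$ with $\mu_+\llcorner B\le\rho\mathcal L^n$.

*Case $m_0>0$.* The compact set $K_{m_0}$ has finite length, and $b=1$ outside it. By (4), almost every path starting in $B$ begins with a straight segment. For the part $\nu$ formed by these segments, Proposition 3.1.1 gives $\theta_\nu=0$ almost everywhere. Hence $\lambda_\nu(S_{\mathcal F})=0$.

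*Case $m_0=0$.* Fix $k$ and $r_0$, and let $A$ be the set of paths that start in $B$ and satisfy (7). By Corollary 2.2.4 and Lemma 3.3.1 it suffices to show $\eta(A)=0$.

Since $\Lambda<\infty$ and $g(m)\le m$, convexity yields a constant $C>0$ with $g'(m)\le g(2m)/m\le Cm^{p-1}$ for all $m>0$. For $\gamma\in A$ put
$$\omega(t)=C\sup_{0<s\le t}\theta(\gamma(s))^{p-1}.$$
This function is positive and non-decreasing, and it dominates $1-b(\gamma(t))$. By (4) and (5),
$$\int_0^t\psi(x_\gamma,\gamma(s))\,ds\le\int_0^t\omega(s)\,ds\qquad\text{for all }t\le r_0.$$

Let $r\le r_0$. The non-increasing weight $1_{(0,r)}/\omega$ is a superposition of characteristic functions of intervals $(0,t)$. The last inequality therefore implies
$$\int_0^r\frac{\psi(x_\gamma,\gamma(s))}{\omega(s)}\,ds\le r .$$
So on a set of times $s\in(0,r)$ of measure at least $r/2$ we have, using (7),
$$\psi(x_\gamma,\gamma(s))\le2\omega(s)\le2C\big(k\,\theta(\gamma(s))\big)^{p-1}.$$

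We integrate over $A$ and apply Fubini's theorem and (6) with $R=r$. This gives
$$\frac r2\,\eta(A)\le\int_{\{\theta>0\}}\rho\,C_nr^n(2C)^{1/(p-1)}k\,\theta(z)\,d\mathcal H^1(z)\le C'r^n\lambda(\mathbb R^n),$$
where $C'$ does not depend on $r$. As $n\ge2$, letting $r\to0$ shows $\eta(A)=0$. ∎

### 3.4 Costs that are linear near zero

If $m_0>0$, light traffic has no incentive to stay together, and Lemma 2.2.3 is not available. We recover it by a second minimization with the friction coefficient held fixed.

*Proof of Theorem 1.3.4.* Let $(S^*,b^*)$ minimize $\mathcal U$. Take an optimal flux as in (1), and define $\lambda,\theta,b$ from it as in Section 2.1. By (1) and Lemma 2.1.1, $\{b^*<1\}\subset\{b<1\}$ up to a null set. If $m_0=\infty$, the latter set is empty, so we assume $m_0<\infty$.

Let $\mathcal K$ be the set of mass fluxes $\mathcal F'$ on $\mathcal C$ with $\int b\,d|\mathcal F'|\le\int b\,d\lambda$. It is nonempty, and it is weak-$*$ closed because $b$ is lower semi-continuous. The cost
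$$\tilde\tau(m)=\tfrac12(m+1-\exp(-m))$$
is strictly concave with $\tilde\tau'(0)=1$ and $\tilde\tau(m)\ge m/2$. So $\mathcal J^{\tilde\tau}$ has a minimizer in $\mathcal K$. By Smirnov's theorem we may take it of the form $\mathcal F_{\tilde\eta}$ with $|\mathcal F_{\tilde\eta}|=\lambda_{\tilde\eta}=:\tilde\lambda$.

By Lemma 2.1.2(1), $\int b\,d\tilde\lambda=\int b\,d\lambda$, the flux $\mathcal F_{\tilde\eta}$ is optimal for $\tau$, and $b$ is almost everywhere a supergradient of $\tau$ at $\theta_{\tilde\eta}$. As $\tau$ has slope $1$ on $[0,m_0]$, it follows that $\{b<1\}\subset\{\theta_{\tilde\eta}\ge m_0\}$ up to a null set.

We claim that Lemma 2.1.2(2) holds with $(\tilde\lambda,\tilde\tau)$ in place of $(\lambda,\tau)$. Let $\tilde\lambda$ be the mean of feasible measures $\lambda_\sigma$ on $\mathcal C$. Each satisfies $\int b\,d\lambda_\sigma\ge\int b\,d\tilde\lambda$, so equality holds for almost every $\sigma$. For these $\sigma$, any mass flux dominated by $\lambda_\sigma$ belongs to $\mathcal K$. Hence $\tilde E(\lambda_\sigma)\ge\tilde E(\tilde\lambda)$, where $\tilde E$ is the functional associated with $\tilde\tau$. This inequality is all that the proof of Lemma 2.1.2(2) requires, now with the friction coefficient $\tilde\tau'(\theta_{\tilde\eta})$.

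Since $\tilde\tau$ is not linear near zero, Lemmas 2.2.2 and 2.2.3 and Proposition 2.2.1 hold for $\tilde\eta$. The choice $m=m_0$ gives a finite forest that contains $\{\theta_{\tilde\eta}\ge m_0\}$ and has at most $2M/m_0$ endpoints. Lemma 2.2.5 applies to it because $\mathcal F_{\tilde\eta}$ is optimal for $\tau$. ∎

### 3.5 Bounded densities with an infinite network

It remains to show that finiteness can fail as soon as $\Lambda>0$. We use infinitely many thin parallel tubes, each of which builds its own street.

*Proof of Theorem 1.3.3(2).* Fix $0<L<\Lambda$ and a small absolute constant $\zeta>0$. For $i\ge1$ let $d_i=10^{-i}$ and $u_i=(d_i,0,\dots,0)\in\mathbb R^{n-1}$. Choose $m_i>0$ successively so that
$$g(m_i)\ge Lm_i^p,\qquad m_{i+1}\le\tfrac12m_i,\qquad g'(2m_i)\le\zeta d_i^2,\qquad r_i:=\sqrt L\,m_i^{1/(n-1)}\le\tfrac1{10}d_i .$$
Let $\mu^i_+$ and $\mu^i_-$ be the uniform measures of mass $m_i$ on $B_{r_i}(u_i)\times[-3,-2]$ and $B_{r_i}(u_i)\times[2,3]$. Their density does not depend on $i$, and the tubes are disjoint. So $\mu_\pm=\sum_i\mu_\pm^i$ have bounded densities.

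*Step 1: the tubes do not interact.* Consider an optimal flux $\mathcal F_\eta$ for the data $\sum_{j\ge i}\mu_\pm^j$. The total mass is at most $2m_i$, so $b\ge1-\zeta d_i^2$. By (4), almost every path has length at most $7$ and is at most $7\zeta d_i^2$ longer than its chord.

The $i$-th tube lies over $U=B_{d_i/8}(u_i)$, and all later tubes lie over $U'=B_{d_i/8}(0)$. A segment of height $h\in[4,6]$ and horizontal extent $l\le1$ has length between $h+l^2/13$ and $h+l^2/8$.

Let $\nu$ be the restriction of $\eta$ to the paths that start over one of $U,U'$ and end over the other. For them $l\ge\frac34d_i$, so
$$\int_\gamma b\,d\mathcal H^1\ge h+\big(\tfrac9{208}-7\zeta\big)d_i^2 .$$
Both directions carry equal mass. We can therefore reconnect the initial and final points by segments lying over $U$ or over $U'$, each of length at most $h+\frac1{128}d_i^2$. The integral of $h$ is unchanged. For small $\zeta$, inequality (3) forces $\nu=0$.

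By the bound on the length excess, almost every path stays within a distance $O(\sqrt\zeta\,d_i)\le d_i/8$ of its chord. The two groups of paths thus lie over the disjoint balls $B_{d_i/4}(u_i)$ and $B_{d_i/4}(0)$. Their costs add up, and by subadditivity each group is optimal for its own data.

By induction, the path decomposition of any optimal flux for $\mu_\pm$ splits into optimal fluxes $\mathcal F_i$ for $\mu_\pm^i$. These lie over the pairwise disjoint balls $B_{d_i/4}(u_i)$.

*Step 2: each tube builds a street.* Route the mass at $(u,-s)$ through $(u_i,-1)$ and $(u_i,1)$ to $(u,s)$. These polygons have mean length at most $5+r_i^2$, and $m_ir_i^2=Lm_i^p\le g(m_i)$. Therefore
$$\mathcal J^\tau[\mathcal F_i]\le5m_i+m_ir_i^2-2g(m_i)\le5m_i-g(m_i).$$
On the other hand, the paths of $\mathcal F_i$ have mean length at least $5$ and multiplicity at most $m_i$. Hence
$$\mathcal J^\tau[\mathcal F_i]\ge5m_i-g(m_i)\,\mathcal H^1(S_{\mathcal F_i}).$$
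Thus $\mathcal H^1(S_{\mathcal F_i})\ge1$ for every $i$, and the whole network has infinite length. ∎
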